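\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathscr N}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathfrak e}
\newcommand{\risk}{\mathfrak E}
\newcommand{\slope}{\mathfrak s}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Sharp full error analysis for the training of\\ deep neural networks by random initializations}
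\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beck, Jentzen, and Kuckuck bounded the overall error of the following method for learning a Lipschitz function of $d$ variables: draw $K$ ReLU networks with independent uniformly distributed parameters and keep the one that best fits $M$ samples. We determine the worst-case error of this method up to constant factors, jointly in the width, the depth, $K$, and $M$, for all $K$ outside a window around one critical value. For their networks, of width and depth $\tau$, the critical value is $K=\tau^{\tau/2}$. Below it, the error for large $M$ is of order $\min\{1,\tau/\ln K\}$. Above it, the error is of order $[\ln(K\tau^{-\tau/2})]^{-1/d}$ until it reaches the approximation error of the architecture. Consequently, if the architecture can represent the targets to accuracy $\eps$, then $\ln K$ of order $\Lambda=\tau\min\{\eps^{-1},\ln\tau\}+\eps^{-d}$ and $M$ of order $\eps^{-2}\Lambda$ are necessary and sufficient to learn them to that accuracy from noisy samples. The earlier analyses of the method require $\ln K$ to be of order $\tau^4\ln\tau$.
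\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A learning algorithm based on deep neural networks (DNNs) loses accuracy in three ways. The architecture may not represent the target function (\emph{approximation error}), the sample may misrepresent the risk (\emph{generalization error}), and the search may miss the good parameters (\emph{optimization error}). Beck, Jentzen, \& Kuckuck~\cite{BJK} bounded all three errors for the minimum Monte Carlo method. This method draws $K$ parameter vectors uniformly from a cube $[-R,R]^{\mathfrak d}$ and returns the one with the least empirical risk on $M$ samples. For a Lipschitz function of $d$ variables and DNNs of width and depth $\tau$, with $\tau$ at least of order $\eps^{-d}$, \cite[Theorem~1.1]{BJK} bounds the probability that the $L^1$-error exceeds $\eps$ by
\begin{equation}\label{eq:BJK}
\exp\bigl(-K(c\tau)^{-\tau\mathfrak d}\eps^{2\mathfrak d}\bigr)+2\exp\bigl(\mathfrak d\ln((c\tau)^\tau\eps^{-2})-c^{-1}\eps^4M\bigr).
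\end{equation}
Noisy labels and the $L^2$-error are covered by \cite[Theorem~4.5]{BJK}. Since the number $\mathfrak d$ of parameters is of order $\tau^3$, the bound \eqref{eq:BJK} is small only if $\ln K$ and $\eps^4M$ are at least of order $\tau^4\ln\tau$.

Jentzen \& Welti~\cite{JW} obtained strong error bounds and allowed gradient steps after each initialization, and Jentzen \& Riekert~\cite{JR} reduced the required depth. For width $w$ and depth $H$ both works need $\ln K$ to be at least of order $w^2H^2\ln w$, the metric entropy of the whole class of DNNs. For empirical risk minimizers over a class of suitable size, minimax rates without logarithmic factors are due to Ou \& B\"olcskei~\cite{OB} for $d=1$ and to Nagler~\cite{Nagler} in general. Buzaglo et al.~\cite{Buzaglo} showed that random search in a wide quantized DNN benefits from a narrow teacher network of the same depth. Their bound on the logarithm of the number of guesses is at least of order $wH$. Cheridito, Jentzen, \& Rossmannek~\cite{CJR} proved non-convergence when $K$ is too small and the depth is much larger than the width. Overall error bounds for other, gradient based, algorithms can be found, e.g., in \cite{Jiao,Kohler}.

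In this article we keep the algorithm and the architecture of \cite[Theorem~1.1]{BJK} and prove upper and lower bounds that match. The following theorem states our results for that architecture.

\begin{theorem}\label{thm:intro}
Let $d\in\N$, $a\in\R$, $b\in(a,\infty)$, $L\in(0,\infty)$, $R\in[2,\infty)$. Let $\cP$ be the set of laws $P$ of random vectors $(X,Y)\in[a,b]^d\times[0,1]$ such that $\E[Y|X]=\varphi_P(X)$ for an $L$-Lipschitz function $\varphi_P\colon[a,b]^d\to[0,1]$. For $\tau\ge3$ let $\NN^{\theta,\tau}$ be the realization, clipped to $[0,1]$, of the fully connected ReLU network with parameter vector $\theta$ and $\tau-2$ hidden layers of $\tau$ neurons each. For $P\in\cP$ and $K,M\in\N$ let $(X_i,Y_i)$, $i\le M$, have law $P$, let $\Theta_k$, $k\le K$, be parameter vectors with i.i.d.\ coordinates uniformly distributed on $[-R,R]$, and assume that all these random vectors are independent. Let $\Xi$ be the first of the $\Theta_k$ which minimizes $\sum_{i=1}^M|\NN^{\Theta_k,\tau}(X_i)-Y_i|^2$, and let
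\[
\mathcal E_{P,\tau,K,M}=\Bigl[\int_{[a,b]^d}|\NN^{\Xi,\tau}(x)-\varphi_P(x)|^2\,\P_{X_1}(dx)\Bigr]^{1/2}.
\]
Then there exists $c\in[1,\infty)$ such that the following holds for all integers $\tau\ge c$, $K\ge2$, $M\ge1$.
\begin{enumerate}
\item For all $P\in\cP$ and $\eps\in(0,1]$ with $\tau^4\ln\tau\ge c\eps^{-d}$,
\begin{equation}\label{eq:introtail}
\P(\mathcal E_{P,\tau,K,M}>\eps)\le\exp\bigl(-K\tau^{-\tau/2}e^{-c(\tau+\eps^{-d})}\bigr)+\min\{K,\tau^{c\tau^4}\}\,e^{-\eps^2M/80}.
\end{equation}
\item If $|\ln K-\frac\tau2\ln\tau|\ge c\tau$, then $\sup_{P\in\cP}(\E[\mathcal E_{P,\tau,K,M}^2])^{1/2}$ lies between $c^{-1}$ and $c$ times
\begin{equation}\label{eq:introrate}
\min\biggl\{1,\sqrt{\frac{\min\{\ln K,\tau^4\ln\tau\}}{M}}\biggr\}+
\begin{cases}
\min\{1,\tau/\ln K\}&\colon K<\tau^{\tau/2},\\[2pt]
\bigl[\min\{\ln(K\tau^{-\tau/2}),\tau^4\ln\tau\}\bigr]^{-1/d}&\colon K>\tau^{\tau/2}.
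\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:tail} and from our main result, Theorem~\ref{thm:main}, which treat $H$ hidden layers of any width $w\ge H$. We now comment on its content.

Formula \eqref{eq:introrate} exhibits a sharp threshold. For large $M$, changing $\ln K$ by a factor $1+O(1/\ln\tau)$ around $\frac\tau2\ln\tau$ lowers the error from order $1/\ln\tau$ to order $\tau^{-1/d}$. Corollary~\ref{cor:cost} gives the resources needed for a prescribed accuracy $\eps$, with no excluded range. The following table shows the orders of magnitude in two cases. The last two rows are optimal for the method.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
&architecture&$\ln K$&$M$\\\hline
\cite{BJK}&$\tau\asymp\eps^{-d}$&$\eps^{-4d}\ln(1/\eps)$&$\eps^{-4d-4}\ln(1/\eps)$\\
this article&$\tau\asymp\eps^{-d}$&$\eps^{-d}\ln(1/\eps)$&$\eps^{-d-2}\ln(1/\eps)$\\
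this article&$\tau\ln\tau\lesssim\eps^{-d}\lesssim\tau^4\ln\tau$&$\eps^{-d}$&$\eps^{-d-2}$
\end{tabular}
\end{center}
The order $\eps^{-d-2}$ is the classical minimax sample size (cf.\ Stone~\cite{Stone}). When $\ln K$ exceeds a large multiple of $\tau^4\ln\tau$, the method is essentially empirical risk minimization, and the upper bound in \eqref{eq:introrate} can be assembled from \cite{Nagler} and \cite[Section~3.3]{BJK}. We claim no novelty for that part. The new contributions are the upper bounds for all smaller $K$, the threshold, and the matching lower bounds in $K$ and $M$.

The threshold has the following origin. Each random layer multiplies the size of its input by about $\sqrt\tau$. At a given input, the output therefore escapes the clipping in only two ways: by a cancellation of probability about $\tau^{-\tau/2}$, or because an entire hidden layer vanishes at that input. Each vanishing layer supplies one output value and has probability $e^{-\Theta(\tau)}$. We show that both mechanisms can be used at essentially these prices. The main step is to carry a signal through almost all layers while giving up only a constant factor of probability per layer.

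Our results have some limits. We do not determine the order of the error inside the window $|\ln K-\frac\tau2\ln\tau|<c\tau$. We treat cubes and hidden layers of equal width, whereas \cite[Theorem~4.5]{BJK} allows other domains and architectures. The lower bounds in $K$ hold already for the $L^1$-error, uniform inputs, and exact labels. The lower bound in $M$ uses noisy labels, and for exact labels we only prove an upper bound (Corollary~\ref{cor:noisefree}). Finally, \cite{BJK} does not assume the initializations to be independent of the data. Without that assumption, \eqref{eq:introtail} holds with $\tau^{c\tau^4}$ in place of the minimum.

The article has three further sections. Section~\ref{sec:dnn} fixes the notation and collects elementary facts about random DNNs. Section~\ref{sec:sources} treats the three error sources one at a time. Section~\ref{sec:overall} derives the upper and lower bounds for the overall error.

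\section{Deep neural networks (DNNs) with random parameters}
\label{sec:dnn}

This section describes the DNNs and the training method, both taken from \cite{BJK}, and proves two elementary lemmas. Lemma~\ref{lem:net} is well known (cf., e.g., \cite[Theorem~2.1]{OB}).

Throughout, $d,a,b,L,R$, and $\cP$ are as in Theorem~\ref{thm:intro}. A \emph{constant} is a number in $[1,\infty)$ which depends only on $d,a,b,L,R$. Within a proof, $c$ is a constant which may change from one occurrence to the next, while $c_0,c_1,\dots$ stay fixed. We write $D=[a,b]^d$, $A=\max\{1,|a|,|b|\}$, and $\bar x_i=(x_i-a)/(b-a)$ for $x\in D$. We denote by $\lambda$ the uniform distribution on $D$, by $\|\cdot\|_\mu$ the norm of $L^2(\mu)$, by $|\cdot|$ and $|\cdot|_\infty$ the Euclidean and the maximum norm, by $e_1$ the first unit vector, and by $(\cdot)_+$ the coordinatewise positive part.

\subsection{Description of DNNs and of the training method}

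\begin{definition}[DNN]
A DNN with $h$ affine maps and architecture $(l_0,\dots,l_h)$ is a family $\theta=(W_k,B_k)_{k=1}^h$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$. Its width is $\max_kl_k$. Its activations and its realization are
\[
z_0(x)=x,\qquad z_k(x)=(W_kz_{k-1}(x)+B_k)_+\quad(0<k<h),\qquad F^\theta(x)=W_hz_{h-1}(x)+B_h.
\]
If $l_h=1$, its clipped realization is $\NN^\theta=\min\{1,\max\{0,F^\theta\}\}$. The \emph{row} of a neuron is the vector $\xi$ of its incoming weights followed by its bias. Thus the preactivation of the neuron at the input $z$ is $\xi\cdot\tilde z$, where $\tilde z=(z,1)$.
\end{definition}

\begin{setting}\label{setting}
Let $w,H,K,M\in\N$ satisfy $H_0\le H\le w$ and $K\ge2$, where $H_0\ge d$ is a sufficiently large constant. Put
\begin{equation}\label{eq:Vkn}
V=w^2H^2\ln w,\qquad\kappa=\ln K-\tfrac H2\ln w,\qquad n=\min\{\ln K,V\}.
\end{equation}
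Consider the architecture $(d,w,\dots,w,1)$ with $H$ hidden layers, and let $\mathfrak d\le4w^2H$ be its number of parameters. Let $\Theta,\Theta_1,\dots,\Theta_K$ be i.i.d.\ and uniformly distributed on $[-R,R]^{\mathfrak d}$. For $P\in\cP$ let $(X_i,Y_i)$, $i\le M$, be i.i.d.\ with law $P$ and independent of these vectors, let $\mu$ be the law of $X_1$, and let $\varphi=\varphi_P$. Put
\[
\risk(f)=\frac1M\sum_{i=1}^M|f(X_i)-Y_i|^2,
\]
let $\Xi$ be the first of the $\Theta_k$ which minimizes $\risk(\NN^{\Theta_k})$, and let
\[
\err=\sup_{P\in\cP}\bigl(\E\bigl[\|\NN^\Xi-\varphi\|_\mu^2\bigr]\bigr)^{1/2}\in[0,1].
\]
\end{setting}

Setting~\ref{setting} is in force from now on. Whenever a proof uses that $H$ or $w$ is large, this imposes a lower bound on $H_0$. No other constant depends on $H_0$. A \emph{random layer} is a map $z\mapsto(Wz+B)_+$ from $\R^w$ to $\R^w$ whose parameters are i.i.d.\ and uniformly distributed on $[-R,R]$. Different random layers are independent.

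\subsection{A covering number estimate}

\begin{lemma}\label{lem:net}
There are a constant $c$ and a set $\cC$ of at most $e^{cV}$ continuous functions $D\to[0,1]$ such that every $\NN^\theta$, $\theta\in[-R,R]^{\mathfrak d}$, is within $w^{-11}$ of an element of $\cC$, uniformly on $D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For our architecture, \cite[Corollary~2.37]{BJK} states that all $\theta,\vartheta\in[-R,R]^{\mathfrak d}$ satisfy
\[
\sup_{x\in D}|\NN^\theta(x)-\NN^\vartheta(x)|\le(H+1)A(w+1)^{H+1}R^H|\theta-\vartheta|_\infty.
\]
The prefactor is at most $w^{cH}$. Hence a grid with at most $w^{cH}$ values for each of the $\mathfrak d\le4w^2H$ parameters is fine enough.
\end{proof}

\subsection{Estimates for a single random neuron}

\begin{lemma}\label{lem:row}
Let $\xi$ be uniformly distributed on $[-R,R]^k$, let $y\in\R^k\setminus\{0\}$, and let $\sigma^2=R^2/3$.
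\begin{enumerate}
\item The variable $\xi\cdot y$ is symmetric, has a density bounded by $\sqrt k/(2R|y|)$, and satisfies $\E[(\xi\cdot y)^2]=\sigma^2|y|^2$ and $\E[(\xi\cdot y)^4]\le3\sigma^4|y|^4$.
\item It holds that $\P(\xi\cdot y\ge|y|/2)\ge1/11$.
\item If $\Psi\colon\R^k\to\R^2$ is linear with operator norm $\|\Psi\|$, $\xi_*\in[-R/2,R/2]^k$, and $r>0$, then
\[
\P(|\Psi\xi-\Psi\xi_*|_\infty\le r)\ge4^{-k}\bigl(1+R\sqrt k\,\|\Psi\|/r\bigr)^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
For the density bound, condition on all coordinates of $\xi$ except one with $|y_i|\ge|y|/\sqrt k$. The moment bounds follow by expanding the powers, since $\E[\xi_1^4]=R^4/5\le3\sigma^4$. The Paley--Zygmund inequality now gives $\P(|\xi\cdot y|\ge\sigma|y|/2)\ge3/16$. Symmetry and $\sigma\ge1$ yield (ii).

For (iii) let $Q=[-R/4,R/4]^k$. The set $\Psi(Q)$ can be covered by at most $N=(1+R\sqrt k\|\Psi\|/r)^2$ closed squares of side $r$. So some measurable $E\subseteq Q$ of volume at least $(R/2)^k/N$ is mapped into a single square. Fix $\xi_0\in E$. The translate $E-\xi_0+\xi_*$ lies in $[-R,R]^k$, and each of its points satisfies $|\Psi\xi-\Psi\xi_*|_\infty\le r$.
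\end{proof}

\section{Separate analyses of the three error sources}
\label{sec:sources}

We consider the approximation error in Section~\ref{sub:approx}, the generalization error in Section~\ref{sub:gen}, and the optimization error in Section~\ref{sub:opt}.

Sections~\ref{sub:approx} and~\ref{sub:gen} adapt known tools. Lemma~\ref{lem:bits} uses the bit extraction technique of Bartlett, Maiorov, \& Meir~\cite{BMM}, as developed for approximation by Yarotsky~\cite{Yarotsky} and Shen, Yang, \& Zhang~\cite{SYZ}. Versions with controlled weights are due to Ou, Schenkel, \& B\"olcskei~\cite{OSB} and Nagler~\cite{Nagler}. We include a proof because we need exact integer outputs. Lemma~\ref{lem:packing}(ii) is the classical packing of Lipschitz functions (cf.\ \cite{KT}), and Lemma~\ref{lem:select} is a standard estimate for the squared loss (cf., e.g., \cite{GKKW}). Counting the candidates instead of covering the class, as in Corollary~\ref{cor:oracle}, is also the approach of \cite{Buzaglo}.

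The main new arguments are in Section~\ref{sub:opt}. Lemma~\ref{lem:embed} is a variant for continuous weights of the narrow teacher argument in \cite{Buzaglo}. The exponential growth of activations under initializations with large variance is well known (cf.\ Hanin \& Rolnick~\cite{HR}), and inactive layers have been studied in \cite{CJR,Lu,RR}.

\subsection{Analysis of the approximation error}
\label{sub:approx}

\subsubsection{Discretization of Lipschitz continuous functions}

\begin{definition}[Pattern]\label{def:pattern}
Let $m,q\in\N$ with $m\le q$. For $\zeta\in[0,1)$ put
\[
\nu(x)=(\lfloor q\bar x_i+\zeta\rfloor)_{i=1}^d,\qquad G=\{x\in D\colon q\bar x_i+\zeta-\nu_i(x)\le1-q^{-2}\text{ for all }i\}.
\]
A \emph{$(q,m)$-pattern} is a function $y\colon G\to\{0,\dots,m\}$ of the form $y(x)=u_{\nu(x)}$, for some $\zeta$ and some array $(u_\nu)_{\nu\in\{0,\dots,q\}^d}$ in $\{0,\dots,m\}$ with $|u_{\nu+e_1}-u_\nu|\le1$ whenever $\nu_1<q$. We write $x_\nu$ for the point of $D$ with $\bar x_\nu=\nu/q$.
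\end{definition}

\begin{lemma}\label{lem:discretize}
Let $\varphi\colon D\to[0,1]$ be $L$-Lipschitz, let $\mu$ be a probability measure on $D$, let $m\in\N$, and let $q=m\lceil L(b-a)\rceil$. Then there is a $(q,m)$-pattern $y\colon G\to\{0,\dots,m\}$ with $\mu(D\setminus G)\le d/m^2$ and $\sup_G|y/m-\varphi|\le(1+\sqrt d)/m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:discretize}]
Take $u_\nu=\lfloor m\varphi(x_\nu)\rfloor$. The values of $m\varphi$ at neighboring grid points differ by at most $1$, hence so do their integer parts. Since $|x-x_{\nu(x)}|\le\sqrt d(b-a)/q$, the uniform bound holds for every $\zeta$. By Fubini's theorem, the average of $\mu(D\setminus G)$ over $\zeta\in[0,1)$ is at most $dq^{-2}$.
\end{proof}

\subsubsection{DNN representations for patterns}

\begin{lemma}\label{lem:bits}
There is a constant $C\in\N$ with the following property. Let $s,T\in\N$ and $S=2^s$ satisfy $T\le S$ and $2(q+1)^d\le S^2T^2s$. Then every $(q,m)$-pattern is a restriction of the realization of a DNN with at most $CT$ affine maps, width at most $CS$, and parameters bounded in modulus by $S^C$.
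\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
By a \emph{stage} we mean the realization of a DNN with one hidden layer, width at most $cS$, and parameters bounded by $S^c$. Since $t=t_+-(-t)_+$, a stage can also pass on any of its inputs. Merging adjacent affine maps turns a composition of $k$ stages into a DNN with $k+1$ affine maps, width at most $cS$, and parameters bounded by $S^c$, with $c$ independent of $k$. So it suffices to compute the pattern in $cT$ stages. Put $\chi(t)=t_+-(t-1)_+$ and $N=S^2T^2s\le S^5$.

\emph{Step 1: integer parts.} Let $t\in[0,S^5)$ have fractional part at most $1-S^{-10}$. Then $\chi(1+S^{10}(t-k))=\one_{\{t\ge k\}}$ for every integer $k$. If $t<S^{i+1}$, one stage therefore computes $t-S^i\sum_{k=1}^{S-1}\one_{\{t\ge kS^i\}}$. This number lies in $[0,S^i)$ and has the same fractional part as $t$. Five stages, for $i=4,\dots,0$, give the fractional part and hence $\lfloor t\rfloor$. In this way we can compute $\nu(x)$ for $x\in G$. We can also compute the quotient and the remainder of an integer in $[0,S^5)$ on division by a fixed integer in $[1,S^5]$.

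\emph{Step 2: tables.} Let $v_k\in[0,1]$, $0\le k<S^2T$. We compute $k\mapsto v_k$ in $cT$ stages. By Step~1 write $k=k_1S+k_2$ with $0\le k_2<S$, and compute the $S$ numbers $\one_{\{k_2=l\}}=\chi(k_2-l+1)-\chi(k_2-l)$. Then
\[
v_k=\sum_{i=0}^{ST-1}\Bigl(\sum_{l=0}^{S-1}v_{iS+l}\one_{\{k_2=l\}}-|k_1-i|\Bigr)_+.
\]
Two stages suffice to add $S$ terms of the outer sum to a running total.

\emph{Step 3: partial sums of bits.} Let $\beta_0,\dots,\beta_{N-1}\in\{0,1\}$. We compute $j\mapsto\sum_{i<j}\beta_i$ for $0\le j<N$ in $cT$ stages. Split the bits into $S^2T$ consecutive blocks of length $Ts$, and write $j=kTs+t$ with $0\le t<Ts$. One table, with entries scaled by $S^{-5}$, gives the sum over the blocks preceding block $k$. Read block $k$ as $T$ integers $a_1,\dots,a_T\in\{0,\dots,S-1\}$ of $s$ binary digits each. A second table gives $v=\sum_{r=1}^Ta_r(2S)^{-r}$.

We have $2Sv=a_1+v'$, where $v'\in[0,1/2]$ encodes $a_2,\dots,a_T$ in the same way. Hence $\chi(1+2(2Sv-i))=\one_{\{a_1\ge i\}}$ for $1\le i<S$. The number $a_1$ and its binary digits are affine functions of these indicators, with coefficients in $\{-1,0,1\}$. So one stage yields $v'$, the $s$ bits $\beta_{kTs+l}$ stored in $a_1$, and the corresponding numbers $(l+1-t)_+$. A second stage adds the $s$ terms
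\[
\bigl(\beta_{kTs+l}-(l+1-t)_+\bigr)_+=\beta_{kTs+l}\one_{\{l<t\}}
\]
to the total. We replace $v$ by $v'$ and carry out $T$ such rounds in all.

\emph{Step 4: patterns.} Put $j(\nu)=\nu_1+2\sum_{i=2}^d\nu_i(q+1)^{i-1}<N$. Each line of the array in the direction $e_1$ is mapped to $q+1$ consecutive integers, which are followed by $q+1$ unused integers. Since $m\le q$, there is an integer sequence $(U_j)_{0\le j\le N}$ with increments in $\{-1,0,1\}$ and $U_{j(\nu)}=u_\nu$. Then $U_j-U_0$ is a difference of two partial sums of bits, so Steps~1 and~3 compute $x\mapsto U_{j(\nu(x))}$ on $G$.
\end{proof}

\subsubsection{Target functions for the lower bounds}

\begin{definition}[Flat function]
Let $m\in\N$. A measurable function $f\colon D\to\R$ is \emph{$m$-flat} if there is a set of at most $m+1$ real numbers whose preimage under $f$ has $\lambda$-measure at least $1/2$.
\end{definition}

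\begin{lemma}\label{lem:packing}
Let $\slope=\frac12\min\{1,L(b-a)\}$, $\varphi_0(x)=\slope\bar x_1$, and $r_q=\slope/(32(d+1)q)$ for $q\in\N$.
\begin{enumerate}
\item Every $m$-flat function $f$ satisfies $\|f-\varphi_0\|_{L^1(\lambda)}\ge\slope/(32(m+1))$.
\item For every $q\in\N$ there is a set $\cF_q$ of at least $e^{q^d/8}$ functions $D\to[0,1]$ which are $L$-Lipschitz, are uniformly within $\slope/(2q)$ of $\varphi_0$, and have mutual $L^1(\lambda)$-distances greater than $4r_q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
The set on which $\varphi_0$ is within $\slope/(8(m+1))$ of one of $m+1$ given numbers has measure at most $1/4$. So an $m$-flat $f$ satisfies $|f-\varphi_0|\ge\slope/(8(m+1))$ on a set of measure at least $1/4$. This proves (i).

Divide $[0,1]^d$ into $q^d$ cubes of side $1/q$. For a set $I$ of these cubes let $\psi_I$ be the distance to the complement in $\R^d$ of the union of their interiors. Then $\varphi_0(x)+\slope\psi_I(\bar x)$ is $L$-Lipschitz, takes values in $[0,1]$, and is within $\slope/(2q)$ of $\varphi_0$. Each cube in $I$ contributes $q^{-d-1}/(2(d+1))$ to the integral of $\psi_I$. By Hoeffding's inequality, at most a fraction $e^{-q^d/8}$ of all sets $I$ differ from a given one in at most $q^d/4$ cubes. A greedy choice thus gives at least $e^{q^d/8}$ sets which pairwise differ in more than $q^d/4$ cubes. This proves (ii).
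\end{proof}

\subsection{Analysis of the generalization error}
\label{sub:gen}

\begin{lemma}\label{lem:select}
Let $P\in\cP$ and $\eps\in(0,1]$. Let $\mathcal G$ and $\mathcal H$ be deterministic sets of measurable functions $D\to[0,1]$ such that $\mathcal H$ is finite and every element of $\mathcal G$ is uniformly within $\eps^2/256$ of an element of $\mathcal H$. Then, outside an event of probability at most $|\mathcal H|e^{-\eps^2M/80}$, all $f,g\in\mathcal G$ with $\|g-\varphi\|_\mu\le\eps/12$ and $\risk(f)\le\risk(g)$ satisfy $\|f-\varphi\|_\mu\le\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For $f\colon D\to[0,1]$ put $r(f)=\|f-\varphi\|_\mu^2$ and $\hat r(f)=\risk(f)-\risk(\varphi)$. The variable $Z=|f(X_1)-Y_1|^2-|\varphi(X_1)-Y_1|^2$ satisfies $|Z|\le1$, $\E[Z]=r(f)$, and $\E[Z^2]\le4r(f)$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\E[e^{Z/8}]\le e^{3r(f)/16}$ and $\E[e^{-Z/8}]\le e^{-r(f)/16}$. Markov's inequality gives
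\begin{align*}
\P(\hat r(f)>\eps^2/8)&\le e^{-13\eps^2M/1024}&&\text{if }r(f)\le\eps^2/64,\\
\P(\hat r(f)\le\eps^2/4)&\le e^{-\eps^2M/64}&&\text{if }r(f)\ge3\eps^2/4.
\end{align*}
Both bounds are at most $e^{-\eps^2M/80}$. Exclude the corresponding event for each element of $\mathcal H$.

Let $f,g$ be as in the statement, and let $f',g'\in\mathcal H$ approximate them. Passing to the approximant changes $r$ and $\hat r$ by at most $\eps^2/128$. Thus $r(g')\le\eps^2/64$, and so $\hat r(f')\le\hat r(g')+\eps^2/64\le\eps^2/4$. Therefore $r(f')<3\eps^2/4$ and $r(f)\le\eps^2$.
\end{proof}

\begin{definition}[Small ball probability]
For $\eps\in(0,1]$ let $p(\eps)$ be the infimum of $\P(\|\NN^\Theta-\varphi\|_\mu\le\eps/12)$ over all $L$-Lipschitz $\varphi\colon D\to[0,1]$ and all probability measures $\mu$ on $D$.
\end{definition}

\begin{cor}\label{cor:oracle}
There is a constant $c$ such that for all $P\in\cP$ and $\eps\in[w^{-5},1]$,
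\begin{align}
\P(\|\NN^\Xi-\varphi\|_\mu>\eps)&\le e^{-Kp(\eps)}+\min\{K,e^{cV}\}e^{-\eps^2M/80},\label{eq:oracle1}\\
\err^2&\le\eps^2+e^{-Kp(\eps)}+cn/M.\label{eq:oracle2}
\end{align}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $E$ be the event that $\|\NN^{\Theta_k}-\varphi\|_\mu\le\eps/12$ for some $k\le K$. Its complement has probability at most $e^{-Kp(\eps)}$. For $t\in[\eps^2,1]$ we apply Lemma~\ref{lem:select} with accuracy $\sqrt t$ in two ways. We may condition on the $\Theta_k$ and take $\mathcal G=\mathcal H=\{\NN^{\Theta_1},\dots,\NN^{\Theta_K}\}$. We may also take $\mathcal G=\{\NN^\theta\colon\theta\in[-R,R]^{\mathfrak d}\}$ and the set $\mathcal H=\cC$ of Lemma~\ref{lem:net}, since $w^{-11}\le t/256$. With $N=\min\{K,|\cC|\}$ we obtain
\[
\P\bigl(E\cap\{\|\NN^\Xi-\varphi\|_\mu^2>t\}\bigr)\le Ne^{-tM/80}.
\]
The case $t=\eps^2$ gives \eqref{eq:oracle1}. Integration over $t$ gives \eqref{eq:oracle2}, because
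\[
\int_0^\infty\min\{1,Ne^{-tM/80}\}\,dt=\frac{80(1+\ln N)}M\le\frac{cn}M.\qedhere
\]
\end{proof}

\subsection{Analysis of the optimization error}
\label{sub:opt}

To bound $p(\eps)$ from below we divide the layers into three groups. The first group computes a pattern, the second carries the result through most of the network, and the third converts it into the output. The last part of this subsection proves the converse estimate.

\subsubsection{Embedding narrow DNNs in random DNNs}

\begin{lemma}\label{lem:embed}
There is a constant $c$ with the following property. Let $G\subseteq D$, and let $f\colon G\to[0,\infty)$ be a restriction of the realization of a DNN with $h\le H$ affine maps, width at most $U\le w$, and parameters bounded by $B\ge1$. Let $\rho=(8AU(U+1)B)^{-1}$ and $\eta\in(0,1]$. With probability at least
\[
e^{-cwh}(\eta\rho^{h+1}/R)^{hU(U+1)},
\]
the first $h$ layers of $\Theta$ map every $x\in G$ to a vector $t(x)e_1$ with $t(x)\in[0,1]$ and $|t(x)-\rho^hf(x)|\le\eta\rho^h$.
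\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $(W_k,B_k)_{k=1}^h$ be the given DNN and $(l_0,\dots,l_h)$ its architecture. By homogeneity, the DNN $(\rho W_k,\rho^kB_k)_{k=1}^h$ computes $\rho^hf$ on $G$. This remains true if we apply $(\cdot)_+$ to its output. Put $\delta=\eta\rho^{h+1}\le\rho B$, and call the first $l_k$ neurons of layer $k$ of $\Theta$ \emph{selected}. We impose three conditions on the first $h$ layers.
\begin{itemize}
\item The biases of selected neurons and the weights between selected neurons are within $\delta$ of those of the rescaled DNN.
\item All other neurons have bias at most $-R/2$.
\item The other neurons of the first layer have weights bounded by $R/(2dA)$.
\end{itemize}
These conditions hold with at least the stated probability.

Let $x\in D$. By induction on $k\in\{1,\dots,h\}$, the selected activations in layer $k$ are at most $2\rho B(U+1)A=1/(4U)$ and all others vanish. Indeed, the weighted input of an unselected neuron is at most $R/2$ in the first layer and at most $R/4$ in later layers. Let $\Delta_k$ be the largest deviation of a selected activation in layer $k$ from that of the rescaled DNN. Then $\Delta_0=0$ and
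\[
\Delta_k\le U\rho B\Delta_{k-1}+(U+1)A\delta\le\tfrac12\Delta_{k-1}+(U+1)A\delta.
\]
Hence $\Delta_h\le2(U+1)A\delta\le\eta\rho^h$.
\end{proof}

\subsubsection{Transport of a signal through random layers}

Switching off the unused neurons in every layer, as in Lemma~\ref{lem:embed}, would cost a factor $e^{-cw}$ per layer. The next lemma pays such a factor only at the two ends. In between, the signal is a small perturbation of a large constant vector, so the layers act on it linearly.

\begin{lemma}\label{lem:transport}
There is a constant $c$ with the following property. Let $J\in\{1,\dots,w\}$, $t_1,t_2\in[0,2]$, $\eta\in(0,1]$, and
\[
g=R\sqrt{w/6},\qquad\Gamma=\frac{(g/8)^J}{64w^2}.
\]
With probability at least $e^{-cw}\eta^4$, a composition of $J+2$ random layers maps $te_1$, for every $t\in[0,1]$, to a vector of the form
\[
\Gamma\bigl((t-t_1+\delta_1)_+,(t-t_2+\delta_2)_+,0,\dots,0\bigr)\qquad\text{with }|\delta_1|,|\delta_2|\le\eta.
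\]
Here $\delta_1$ and $\delta_2$ may depend on $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Put $\alpha_0=4^{-J}/(8w^2)$. We reveal the layers one after another. All probabilities are conditional on the preceding layers.

\emph{The first layer.} We require that the first neuron has first weight $\alpha\in[\alpha_0/2,\alpha_0]$ and bias $\beta\in[0,1]$, and that all other neurons have nonpositive first weight and bias. This has probability $\alpha_0(8R^2)^{-1}4^{1-w}\ge e^{-cw}$. The output is then $z=(\alpha t+\beta)e_1$. Thus $\tilde z=\Phi_0(1,\alpha t)$ for the linear map $\Phi_0v=((\beta v_1+v_2)e_1,v_1)$ from $\R^2$ to $\R^{w+1}$. The two singular values of $\Phi_0$ have product $1$ and sum of squares at most $3$, so they lie in $[1/2,2]$.

\emph{The $J$ middle layers.} Suppose that after $k\le J$ middle layers the output satisfies $\tilde z=\Phi_k(1,\alpha t)$ for all $t\in[0,1]$, where $\Phi_k$ is linear, the last coordinate of $\Phi_kv$ is $v_1$, and
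\begin{equation}\label{eq:Phi}
\tfrac12(g/2)^k|v|\le|\Phi_kv|\le2(2g)^k|v|\qquad(v\in\R^2).
\end{equation}
Put $y=\Phi_k(1,0)$. Call a row $\xi$ of the next layer \emph{stable} if $|\xi\cdot y|>2R\sqrt{w+1}\,\alpha_0(2g)^k$. For a stable row, $\xi\cdot\Phi_k(1,\alpha t)$ has the sign of $\xi\cdot y$ for all $t\in[0,1]$. Lemma~\ref{lem:row}(i) and \eqref{eq:Phi} give
\begin{equation}\label{eq:unstable}
\P(\xi\text{ is not stable})\le(w+1)\alpha_04^{k+1}\le4^{k-J}/w.
\end{equation}

Let $k<J$. By \eqref{eq:unstable}, all rows $\xi_1,\dots,\xi_w$ of the next layer are stable with probability at least $3/4$. Define a linear map $Q\colon\R^{w+1}\to\R^w$ by $(Qu)_i=\one_{\{\xi_i\cdot y>0\}}\,\xi_i\cdot u$, and let $u_1,u_2$ be an orthonormal basis of the range of $\Phi_k$. By the symmetry $\xi_i\mapsto-\xi_i$ and Lemma~\ref{lem:row}(i), each product $Qu_j\cdot Qu_l$ is a sum of $w$ independent terms with mean $\frac12\sigma^2\one_{\{j=l\}}$ and second moment at most $\frac32\sigma^4$. Since $g^2=w\sigma^2/2$,
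\[
\E\Bigl[\sum_{j,l=1}^2\bigl(Qu_j\cdot Qu_l-g^2\one_{\{j=l\}}\bigr)^2\Bigr]\le6w\sigma^4=\frac{24g^4}w.
\]
By Markov's inequality, with probability at least $1-96/w\ge3/4$ every $u$ in the range of $\Phi_k$ satisfies $\frac12g^2|u|^2\le|Qu|^2\le\frac32g^2|u|^2$.

With probability at least $1/2$ both events occur. Then the new output is described by $\Phi_{k+1}v=(Q\Phi_kv,v_1)$. Since $|v_1|\le|\Phi_kv|$ and $g\ge1$, we have $\frac g2|\Phi_kv|\le|\Phi_{k+1}v|\le2g|\Phi_kv|$. So the induction reaches $k=J$ with probability at least $2^{-J}$.

\emph{The last layer.} Now $y=\Phi_J(1,0)$. By \eqref{eq:unstable}, a row is stable and satisfies $\xi\cdot y<0$ with probability at least $1/2-1/w\ge1/4$. We require this of the rows $3,\dots,w$, whose neurons then vanish for all $t$.

Let $\Psi$ be the transpose of $\Phi_J$, so that a row $\xi$ has preactivation $\Psi\xi\cdot(1,\alpha t)$. For $i\in\{1,2\}$ the vector $p_i=(-\Gamma t_i,\Gamma/\alpha)$ satisfies $|p_i|\le4\Gamma/\alpha_0=\frac12(g/2)^J$. By \eqref{eq:Phi}, it equals $\Psi\xi_*$ for some $\xi_*$ with $|\xi_*|\le1\le R/2$. For $r=\Gamma\eta/2$ we have
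\[
1+R\sqrt{w+1}\,\|\Psi\|/r\le1+256Rw^2\sqrt{w+1}\,16^J/\eta\le e^{cw}/\eta.
\]
By Lemma~\ref{lem:row}(iii), row $i$ satisfies $|\Psi\xi_i-p_i|_\infty\le r$ with probability at least $e^{-cw}\eta^2$. Its preactivation is then within $2r=\Gamma\eta$ of $\Gamma(t-t_i)$ for all $t\in[0,1]$. Multiplying the probabilities proves the claim.
\end{proof}

\subsubsection{Step functions through vanishing layers}

The next lemma turns a very large signal into an output of order one without compensating for its size. Two neurons count down until they vanish exactly, and a third neuron counts the layers which remain.

\begin{lemma}\label{lem:countdown}
There is a constant $c$ with the following property. Let $m\in\{1,\dots,w\}$, $\Gamma'\ge4$, and $\eta\in(0,1]$. Consider $m$ random layers followed by an independent affine map $\R^w\to\R$ whose row is uniformly distributed on $[-R,R]^{w+1}$. With probability at least $e^{-cmw}\eta^{cm}$, every input
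\[
\Gamma'\bigl((j-\tfrac12+\delta_1)_+,(j-\tfrac32+\delta_2)_+,0,\dots,0\bigr),\qquad j\in\{0,\dots,m\},\quad|\delta_1|,|\delta_2|\le4^{-m-1},
\]
is mapped to a number within $\eta$ of $j/m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:countdown}]
Denote the first three activations by $(u,v,s)$ and put $\delta=4^{-m-1}\eta/(3m)$. In each layer we require that the neurons $4,\dots,w$ have nonpositive bias and nonpositive first three weights. These neurons then vanish. For the first three neurons and for the output we use the reference maps
\[
(u,v,s)\mapsto\bigl(v,\ 2v-u,\ s+\tfrac1m-u\bigr)_+\qquad\text{and}\qquad(u,v,s)\mapsto1-s.
\]
We require each of the $12m+4$ parameters involved to lie in $[\theta-\delta,\theta]$, where $\theta\in[-1,2]$ is its reference value. Since $R\ge2$ and $m\le w$, all requirements hold with probability at least $16^{-mw}(\delta/(2R))^{12m+4}\ge e^{-cmw}\eta^{cm}$. At a given nonnegative input, each of these preactivations is at most its reference value and falls short of it by at most $\delta(u+v+s+1)$.

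We claim that after $k\le m$ layers, with $i=j-k$,
\begin{gather*}
u=\Gamma'(i-\tfrac12+\delta_1')_+,\qquad v=\Gamma'(i-\tfrac32+\delta_2')_+,\qquad|\delta_1'|,|\delta_2'|\le4^{k-m-1},\\
(k-j)_+(\tfrac1m-2\delta)\le s\le(k-j)_+/m.
\end{gather*}
This holds for $k=0$. Assume it for some $k<m$.

We first treat $u$ and $v$. If $i\ge2$, the arguments of both positive parts are positive. The shortfall is at most $3m\Gamma'\delta\le4^{-m-1}\Gamma'$, so the new errors are at most $3\cdot4^{k-m-1}+4^{-m-1}\le4^{k-m}$. If $i\le1$, then $v=0$, so the new $u$ and $v$ are zero, as claimed.

We next treat $s$. If $i\ge1$, then $s=0$ and $u\ge\Gamma'/4\ge1$, so the new $s$ is zero. If $i\le0$, then $u=v=0$, so $s$ increases by an amount in $[\frac1m-2\delta,\frac1m]$. This proves the claim.

For $k=m$ we get $u=v=0$ and $1-j/m-2m\delta\le s\le1-j/m$. The output therefore lies in $[j/m-2\delta,\,j/m+2m\delta]$.
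\end{proof}

\subsubsection{Lower bounds for small ball probabilities}

\begin{prop}\label{prop:mass}
There is a constant $c$ with the following property. Let $y\colon G\to\{0,\dots,m\}$ be a $(q,m)$-pattern with $q^d\le V/c$, and let $\pi=\P(\sup_G|\NN^\Theta-y/m|\le1/q)$. Then
\begin{enumerate}
\item $\pi\ge w^{-H/2}e^{-c(w+q^d)}$, and
\item $\pi\ge e^{-cm(w+q^d)}$ if $m\le H/4$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Since $y/m\in[0,1]$, it suffices to consider $F^\Theta$ in place of $\NN^\Theta$.

\emph{Choice of the narrow DNN.} Let $C$ be as in Lemma~\ref{lem:bits}. There is a constant $c_1$ such that for $S\ge2$, $U=CS$, and $B=S^C$, the number $\rho$ of Lemma~\ref{lem:embed} is at least $S^{-c_1}$. Put $c_0=12c_1C$. Let $S_*$ be the largest power of two not exceeding $w/c_0$, and let $T_*=\lfloor H/(2c_0)\rfloor$. As $H$ is large, $S_*>w/(2c_0)\ge T_*\ge1$. Let $(S,T)$ run through the list
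\[
(2,1),\ (4,1),\ \dots,\ (S_*,1),\ (S_*,2),\ \dots,\ (S_*,T_*).
\]
The quantity $S^2T^2\log_2S$ starts at $4$, grows by a factor of at most $8$ in each step, and ends above $V/c$. If the constant in the statement is large enough, there is therefore a first pair $(S,T)$ at which it is at least $2(q+1)^d$. This pair satisfies
\begin{equation}\label{eq:ST}
S^2T^2\log_2S\le cq^d\qquad\text{and}\qquad wT\le w+cq^d.
\end{equation}
The second bound holds because either $T=1$ or $w\le2c_0S$.

Lemma~\ref{lem:bits} represents $y$ by a DNN of width at most $U=CS\le w$ with $h\le CT\le H/12$ affine maps. The number $\gamma=\rho^h\le1$ satisfies $\gamma\ge S^{-c_1CT}\ge w^{-H/12}$.

\emph{Embedding and transport.} Let $\eta\in(0,1]$, $t_1,t_2\in[0,2]$, and $H/2\le J\le H-h-2$. Apply Lemma~\ref{lem:embed} with accuracy $\eta$ to the first $h$ layers, and Lemma~\ref{lem:transport} with accuracy $\eta\gamma$ to the next $J+2$ layers. The two events are independent. By \eqref{eq:ST}, their intersection has probability at least
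\begin{equation}\label{eq:twogroups}
\exp\bigl(-c\bigl[wT+S^2T(T\ln S+\ln(1/\eta))\bigr]\bigr)\ge\exp\bigl(-c\bigl[w+q^d+S^2T\ln(1/\eta)\bigr]\bigr).
\end{equation}
On this intersection, for all $x\in G$,
\begin{equation}\label{eq:signal}
z_{h+J+2}(x)=\Gamma\gamma\bigl((y(x)-t_1/\gamma+\delta_1)_+,(y(x)-t_2/\gamma+\delta_2)_+,0,\dots,0\bigr),\qquad|\delta_1|,|\delta_2|\le2\eta.
\end{equation}
Since $w$ and $H$ are large, we have $g/8\ge w^{1/3}$ and
\begin{equation}\label{eq:gain}
4\le w^{H/6-3-H/12}\le\Gamma\gamma\le g^H\le R^ww^{H/2}.
\end{equation}

\emph{Proof of (i).} Take $\eta=1/(4q)$, $J=H-h-2$, $t_1=0$, and $t_2=2$. The second coordinate in \eqref{eq:signal} vanishes, because the transported number $t(x)$ is at most $1$. We require that the first output weight lies in $[(1-\eta)/(m\Gamma\gamma),1/(m\Gamma\gamma)]$ and that the output bias lies in $[-\eta,\eta]$. Then $|F^\Theta-y/m|\le4\eta=1/q$ on $G$. By \eqref{eq:gain}, this independent requirement has probability
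\[
\frac{\eta^2}{2R^2m\Gamma\gamma}\ge e^{-cw}q^{-3}w^{-H/2}.
\]
As $q\le S^5$, \eqref{eq:ST} gives $S^2T\ln(1/\eta)\le cq^d$. Together with \eqref{eq:twogroups} this proves (i).

\emph{Proof of (ii).} Take $\eta=4^{-m-2}$, $J=H-h-2-m\ge H/2$, $t_1=\gamma/2$, and $t_2=3\gamma/2$. Then \eqref{eq:twogroups} is at least $e^{-cm(w+q^d)}$. By \eqref{eq:signal} and \eqref{eq:gain}, Lemma~\ref{lem:countdown} applies to the last $m$ hidden layers and the output map, with $\Gamma'=\Gamma\gamma$ and accuracy $1/q$. It contributes the factor $e^{-cmw}q^{-cm}$, which proves (ii).
\end{proof}

\begin{cor}\label{cor:smallball}
There is a constant $c$ such that for all $\eps\in(0,1]$ with $\eps^{-d}\le V/c$,
\begin{enumerate}
\item $p(\eps)\ge w^{-H/2}e^{-c(w+\eps^{-d})}$, and
\item $p(\eps)\ge e^{-cw/\eps}$ if $\eps^{-1}\le\min\{\ln w,H/c\}$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:smallball}]
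Given $\varphi$ and $\mu$, take the pattern of Lemma~\ref{lem:discretize} with $m=\lceil24(1+\sqrt d)/\eps\rceil$. Then $m\le q\le c/\eps$. On the event in Proposition~\ref{prop:mass},
\[
\|\NN^\Theta-\varphi\|_\mu\le\frac1q+\frac{1+\sqrt d}m+\mu(D\setminus G)^{1/2}\le\frac{2+2\sqrt d}m\le\frac\eps{12}.
\]
So (i) follows from Proposition~\ref{prop:mass}(i). Under the assumption of (ii) we have $m\le H/4$ and $q^d\le c(\ln w)^d\le w$, so Proposition~\ref{prop:mass}(ii) gives the claim.
\end{proof}

\subsubsection{Upper bounds for the probability of not being flat}

\begin{prop}\label{prop:flat}
There is a constant $c$ such that for every $m\in\N$ the function $\NN^\Theta|_D$ is $m$-flat outside an event of probability at most $e^{cw}w^{-H/2}+e^{-mw/4}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
\emph{Step 1: a negative moment.} Put $\alpha=1-1/w$. Let $y$ be a unit vector of dimension at most $w+1$, let $\xi_1,\dots,\xi_w$ be independent uniformly distributed rows, and put $U_i=\xi_i\cdot y$ and $Z=(\sum_i(U_i)_+^2)^{1/2}$. We show that
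\begin{equation}\label{eq:negmoment}
\E[Z^{-\alpha}\one_{\{Z>0\}}]\le cw^{-1/2}.
\end{equation}
Let $N$ be the number of indices with $U_i\ge1/2$. By Lemma~\ref{lem:row}(ii), $N$ is binomial with success probability at least $1/11$, so $\E[1/(N+1)]\le11/w$. On $\{N\ge1\}$ we have $Z^{-\alpha}\le2N^{-\alpha/2}\le4N^{-1/2}$. By Jensen's inequality, this event contributes at most $4(22/w)^{1/2}$ to \eqref{eq:negmoment}. On $\{N=0,Z>0\}$ we have
\[
Z^{-\alpha}\le\sum_{i=1}^wU_i^{-\alpha}\one_{\{0<U_i<1/2\}}\prod_{j\ne i}\one_{\{U_j<1/2\}}.
\]
The density of $U_i$ is at most $\sqrt w$, and $\int_0^1u^{-\alpha}\,du=w$. So this event contributes at most $w^{5/2}(10/11)^{w-1}\le cw^{-1/2}$.

\emph{Step 2: inputs at which no layer vanishes.} Define the random sets
\[
E_k=\{x\in D\colon z_k(x)=0\}\quad(1\le k\le H),\qquad E_0=\{x\in D\colon F^\Theta(x)\in[0,1]\}\setminus\bigcup_{k=1}^HE_k.
\]
Fix $x\in D$. Given the preceding layers, $|z_k(x)|/|\tilde z_{k-1}(x)|$ is a variable $Z$ as in Step~1. Moreover, $|\tilde z_k(x)|\ge\max\{1,|z_k(x)|\}$. Applying \eqref{eq:negmoment} once for each layer gives
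\[
\E\bigl[|\tilde z_H(x)|^{-\alpha}\one_{\{x\notin E_1\cup\dots\cup E_H\}}\bigr]\le(cw^{-1/2})^H.
\]
By Lemma~\ref{lem:row}(i), the conditional probability of $F^\Theta(x)\in[0,1]$ given the hidden layers is at most $\sqrt w/|\tilde z_H(x)|\le\sqrt w\,|\tilde z_H(x)|^{-\alpha}$. Since $H\le w$, Fubini's theorem and Markov's inequality yield
\begin{equation}\label{eq:E0}
\P(\lambda(E_0)>1/4)\le4\sqrt w\,(cw^{-1/2})^H\le e^{cw}w^{-H/2}.
\end{equation}

\emph{Step 3: vanishing layers.} Call layer $k$ \emph{heavy} if $\lambda(E_k)>2^{-w/2}$. Since $\tilde z_{k-1}(x)\ne0$, the conditional expectation of $\lambda(E_k)$ given the preceding layers is $2^{-w}$. So layer $k$ is heavy with conditional probability at most $2^{-w/2}$. The probability that at least $m$ layers are heavy is therefore at most $(H2^{-w/2})^m\le e^{-mw/4}$.

Suppose that fewer than $m$ layers are heavy and that $\lambda(E_0)\le1/4$. Remove from $D$ the set $E_0$ and the sets $E_k$ of the layers which are not heavy. The removed part has measure at most $1/4+H2^{-w/2}\le1/2$. The function $\NN^\Theta$ is constant on each $E_k$ with $k\ge1$, and it takes only the values $0$ and $1$ outside $E_0\cup\dots\cup E_H$. So it takes at most $m+1$ values on the remaining set. Together with \eqref{eq:E0} this proves the claim.
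\end{proof}

\section{Sharp overall error analysis}
\label{sec:overall}

We now put the estimates of Section~\ref{sec:sources} together. Section~\ref{sub:upper} contains the bounds in probability and Section~\ref{sub:lower} the lower bounds. Section~\ref{sub:speed} determines the order of $\err$. The quantities $V$, $\kappa$, and $n$ are those of \eqref{eq:Vkn}. Since $V\le w^5$, the condition $\eps^{-d}\le V$ implies the condition $\eps\ge w^{-5}$ of Corollary~\ref{cor:oracle}.

\subsection{Convergence rates in probability}
\label{sub:upper}

\begin{theorem}\label{thm:tail}
Assume Setting~\ref{setting}. There is a constant $c$ such that for all $P\in\cP$ and $\eps\in(0,1]$ with $w^2H^2\ln w\ge c\eps^{-d}$,
\[
\P(\|\NN^\Xi-\varphi\|_\mu>\eps)\le\exp\bigl(-Kw^{-H/2}e^{-c(w+\eps^{-d})}\bigr)+\min\{K,e^{cV}\}\,e^{-\eps^2M/80}.
\]
With $e^{cV}$ in place of the minimum, the bound also holds if the initializations and the data are dependent.
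\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Insert Corollary~\ref{cor:smallball}(i) into \eqref{eq:oracle1}. The proof of \eqref{eq:oracle1} uses the independence of the initializations from the data only to obtain the factor $K$.
\end{proof}

For exact labels and the $L^1$-error, as in \cite[Theorem~1.1]{BJK}, the exponent improves from $\eps^2M$ to $\eps M$.

\begin{cor}\label{cor:noisefree}
Assume Setting~\ref{setting}. There is a constant $c$ such that for all $P\in\cP$ with $Y_1=\varphi(X_1)$ almost surely and all $\eps\in(0,1]$ with $V\ge c\eps^{-d}$,
\[
\P(\|\NN^\Xi-\varphi\|_{L^1(\mu)}>\eps)\le\exp\bigl(-Kw^{-H/2}e^{-c(w+\eps^{-d})}\bigr)+\min\{K,e^{cV}\}\,e^{-\eps M/4}.
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:noisefree}]
Let $\hat\mu$ be the empirical measure of $X_1,\dots,X_M$, so that $\risk(f)=\|f-\varphi\|_{\hat\mu}^2$. Conditioning on the data shows that $\|\NN^\Xi-\varphi\|_{L^1(\hat\mu)}\le\|\NN^\Xi-\varphi\|_{\hat\mu}\le\eps/12$ outside an event of probability at most $e^{-Kp(\eps)}$.

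Let $f\colon D\to[0,1]$ be fixed with $\|f-\varphi\|_{L^1(\mu)}\ge11\eps/12$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
\[
\P(\|f-\varphi\|_{L^1(\hat\mu)}\le\eps/6)\le e^{\eps M/6-11\eps M/24}\le e^{-\eps M/4}.
\]
Take a union bound either over the $K$ candidates, after conditioning on them, or over the set $\cC$ of Lemma~\ref{lem:net}, using $w^{-11}\le\eps/12$. Corollary~\ref{cor:smallball}(i) then gives the claim.
\end{proof}

\subsection{Lower bounds for the overall error}
\label{sub:lower}

\subsubsection{Lower bounds in terms of the number of initializations}

The following result concerns all $K$ candidates at once, so it applies to every rule for choosing among them.

\begin{prop}\label{prop:lowerK}
There is a constant $c$ with the following property. Let
\[
\eps_*=\max\Bigl\{n^{-1/d},\ \max\{\kappa,w\}^{-1/d},\ \min\{1,w/\ln K\}\one_{\{\kappa\le-cw\}}\Bigr\}.
\]
Then there is an $L$-Lipschitz function $\varphi\colon D\to[0,1]$ with
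\[
\P\Bigl(\min_{k\le K}\|\NN^{\Theta_k}-\varphi\|_{L^1(\lambda)}\ge\eps_*/c\Bigr)\ge\frac12.
\]
In particular, $\err\ge\eps_*/(2c)$ for every $M$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lowerK}]
Since $n^{-1/d}=\max\{V^{-1/d},(\ln K)^{-1/d}\}$, the number $\eps_*$ is a maximum of four terms. It suffices to find a function $\varphi$ for each of them. We use the notation of Lemma~\ref{lem:packing}. All distances and balls refer to $L^1(\lambda)$, and $c_1$ is the constant of Proposition~\ref{prop:flat}.

\emph{The term $V^{-1/d}$.} By Lemma~\ref{lem:net}, there is $q\le cV^{1/d}$ with $|\cF_q|>|\cC|$. As $w$ is large, $r_q\ge w^{-11}$. Each element of $\cC$ is within $2r_q$ of at most one element of $\cF_q$. So some $\varphi\in\cF_q$ has distance greater than $2r_q$ from $\cC$, and hence distance greater than $r_q$ from every $\NN^\theta$ with $\theta\in[-R,R]^{\mathfrak d}$.

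\emph{The term $(\ln K)^{-1/d}$.} Take $q=\lceil(16\ln K)^{1/d}\rceil$. The balls of radius $r_q$ around the elements of $\cF_q$ are disjoint, and there are at least $K^2$ of them. One of them contains $\NN^\Theta$ with probability at most $K^{-2}$. It contains a candidate with probability at most $1/K\le1/2$.

\emph{The term $\max\{\kappa,w\}^{-1/d}$.} Take $m=\lceil2\ln w\rceil$, so that $e^{-mw/4}\le w^{-H/2}$, and
\[
q=\bigl\lceil(8(c_1+3)\max\{\kappa,w\})^{1/d}\bigr\rceil.
\]
As $w$ is large, $q>32(m+1)$. A function within $r_q$ of $\cF_q$ has distance at most $\slope/q<\slope/(32(m+1))$ from $\varphi_0$. By Lemma~\ref{lem:packing}(i) it is not $m$-flat. By Proposition~\ref{prop:flat}, the union of the balls of radius $r_q$ around $\cF_q$ contains $\NN^\Theta$ with probability at most $2e^{c_1w}w^{-H/2}$. The balls are disjoint, so one of them contains a candidate with probability at most
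\[
2Ke^{c_1w}w^{-H/2}e^{-q^d/8}=2e^{\kappa+c_1w-q^d/8}\le2e^{-2w}\le\tfrac12.
\]

\emph{The last term.} Let $\kappa\le-(c_1+2)w$ and $m=\lceil4\ln(4K)/w\rceil$. By Proposition~\ref{prop:flat}, all candidates are $m$-flat outside an event of probability at most $e^{\kappa+c_1w}+Ke^{-mw/4}\le1/2$. Since $m+1\le14\max\{1,(\ln K)/w\}$, Lemma~\ref{lem:packing}(i) gives the claim with $\varphi=\varphi_0$.

For the bound on $\err$, let $X_1$ have law $\lambda$ and let $Y_1=\varphi(X_1)$.
\end{proof}

\subsubsection{Lower bounds in terms of the number of samples}

Candidates which are too flat to approximate a target can still fit noise. For this reason the sample size is governed by $\ln K$ and not by $\kappa$.

\begin{prop}\label{prop:lowerM}
There is a constant $c$ such that $\ln K\ge cw$ implies $\err^2\ge c^{-1}\min\{1,n/M\}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lowerM}]
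Let $c_1$ be the constant of Proposition~\ref{prop:mass}, assume that $\ln K\ge4c_1w$, and put $q=\lfloor(n/(4c_1))^{1/d}\rfloor$. Since $n\ge w$ is large, we have $q\ge2$ and $q^d\ge n/c$. By Proposition~\ref{prop:mass}(ii), every $(q,2)$-pattern $y$ satisfies
\begin{equation}\label{eq:fit}
\P\Bigl(\sup_G|\NN^\Theta-y/2|\le1/q\Bigr)\ge e^{-2c_1(w+q^d)}\ge1/K.
\end{equation}

We use $\zeta=0$ in Definition~\ref{def:pattern}. Then every grid point $x_\nu$ lies in $G$ and satisfies $\nu(x_\nu)=\nu$. Choose a set $\mathcal X$ of $N=\min\{M,\lceil q^d/2\rceil\}$ grid points with even $\nu_1$. Let $\mu$ give mass $1/(17M)$ to each point of $\mathcal X$ and the remaining mass to $x_{e_1}$. Given $X_1\in\mathcal X$, let $Y_1$ be uniformly distributed on $\{0,1\}$. Given $X_1=x_{e_1}$, let $Y_1=1/2$. This law belongs to $\cP$, with $\varphi=1/2$.

Let $I$ be the set of indices $i\le M$ at which a point of $\mathcal X$ is sampled for the first time. Let $I'$ be the set of the other indices with $X_i\in\mathcal X$. Then
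\begin{equation}\label{eq:visits}
\E[|I|+|I'|]=\frac N{17},\qquad\E[|I'|]\le\binom M2\frac N{(17M)^2}\le\frac N{578}.
\end{equation}
Put $u_\nu=2Y_i$ if $x_\nu=X_i$ with $i\in I$, and $u_\nu=1$ otherwise. This array defines a $(q,2)$-pattern $y$, because $u_\nu=1$ for odd $\nu_1$. Let $E$ be the event that some candidate is within $1/q$ of $y/2$ on $G$. By \eqref{eq:fit}, the conditional probability of $E$ given the data is at least $1-e^{-1}\ge1/2$.

On $E$ we have $M\risk(\NN^\Xi)\le Mq^{-2}+|I'|$. For $i\in I$ we also have
\[
\tfrac14=|Y_i-\tfrac12|^2\le2|\NN^\Xi(X_i)-Y_i|^2+2|\NN^\Xi(X_i)-\tfrac12|^2.
\]
The points $X_i$, $i\in I$, are distinct. It follows that
\[
17M\,\|\NN^\Xi-\varphi\|_\mu^2\ge\sum_{i\in I}|\NN^\Xi(X_i)-\tfrac12|^2\ge\one_E\frac{|I|}8-|I'|-Mq^{-2}.
\]
Taking expectations and using \eqref{eq:visits} gives
\[
17M\,\err^2\ge\frac N{272}-\frac{17}{16}\cdot\frac N{578}-Mq^{-2}=\frac N{544}-Mq^{-2}.
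\]
By Proposition~\ref{prop:lowerK}, $q^{-2}\le cn^{-2/d}\le c\,\err^2$. Hence $N/M\le c\,\err^2$, which proves the claim.
\end{proof}

\subsection{The exact speed of strong convergence}
\label{sub:speed}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{setting}, so that $H_0\le H\le w$, $V=w^2H^2\ln w$, and $\kappa=\ln K-\frac H2\ln w$. There is a constant $c$ such that $|\kappa|\ge cw$ implies
\[
c^{-1}(\mathcal A+\mathcal B)\le\err\le c\,(\mathcal A+\mathcal B),
\]
where
\[
\mathcal A=\begin{cases}\min\{1,w/\ln K\}&\colon\kappa<0,\\\min\{\kappa,V\}^{-1/d}&\colon\kappa>0,\end{cases}
\qquad\text{and}\qquad
\mathcal B=\min\biggl\{1,\sqrt{\frac{\min\{\ln K,V\}}M}\biggr\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Proposition~\ref{prop:lowerK} gives $\mathcal A\le c\,\err$. Let $c_0$ be the constant of Proposition~\ref{prop:lowerM}, and take the constant of the theorem to be at least $c_0$. If $\ln K\ge c_0w$, that proposition gives $\mathcal B\le c\,\err$. Otherwise $\kappa<0$ and $\mathcal B\le1\le c_0\mathcal A$.

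\emph{Upper bound.} Let $c_1$ be the constant of Corollary~\ref{cor:smallball}. By \eqref{eq:oracle2} and $\err\le1$, it suffices to find $\eps\in[w^{-5},1]$ with $\eps\le c\mathcal A$ and $e^{-Kp(\eps)}\le c\eps^2$.

If $\kappa\ge4c_1w$, take $\eps=(4c_1/\min\{\kappa,V\})^{1/d}$. This is at most $1$, since $w$ is large. Corollary~\ref{cor:smallball}(i) gives $Kp(\eps)\ge e^{\kappa-c_1w-\kappa/4}\ge e^{\kappa/2}$. Hence $e^{-Kp(\eps)}\le e^{-\kappa/2}\le c\kappa^{-2}\le c\eps^2$.

If $\kappa<0$, take $\eps=2c_1w/\ln K$. If $\eps>1$, then $\err\le1\le2c_1\mathcal A$ and there is nothing more to prove. Otherwise, $\ln K\le\frac H2\ln w$ and $H\le w$ give
\[
\eps^{-1}\le\frac{H\ln w}{4c_1w}\le\min\{\ln w,H/c_1\},
\]
and in particular $\eps^{-d}\le V/c_1$. Corollary~\ref{cor:smallball}(ii) gives $p(\eps)\ge K^{-1/2}$. Hence $e^{-Kp(\eps)}\le K^{-1/2}=e^{-c_1w/\eps}\le\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
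Apply Theorems~\ref{thm:tail} and~\ref{thm:main} with $w=\tau$ and $H=\tau-2$. Then $V$ lies between $\frac12\tau^4\ln\tau$ and $\tau^4\ln\tau$, and $\kappa=\ln(K\tau^{-\tau/2})+\ln\tau$. Both differences are absorbed by enlarging $c$.
\end{proof}

The last result expresses the resources in terms of the accuracy. It excludes no values of $K\ge2$.

\begin{cor}\label{cor:cost}
Assume Setting~\ref{setting} with $w=\tau$ and $H=\tau-2$. There is a constant $c$ such that the following holds for all $\tau\ge c$ and $\eps\in(0,1/c]$, with
\[
\Lambda=\tau\min\{\eps^{-1},\ln\tau\}+\eps^{-d}.
\]
\begin{enumerate}
\item If $\tau^4\ln\tau\ge c\eps^{-d}$, $\ln K\ge c\Lambda$, and $M\ge c\eps^{-2}\ln K$, then $\err\le\eps$.
\item If $\err\le\eps$, then $\tau^4\ln\tau\ge c^{-1}\eps^{-d}$, $\ln K\ge c^{-1}\Lambda$, and $M\ge c^{-1}\eps^{-2}\Lambda$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
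In this proof $c$ is the constant of the statement, which is chosen last.

Apply Corollary~\ref{cor:smallball} with accuracy $\eps/2$, using its part (ii) if $2/\eps\le\ln\tau$ and its part (i) otherwise. This gives $p(\eps/2)\ge e^{-c_1\Lambda}$ for a constant $c_1$. Since $\Lambda\ge1/\eps$, we get $e^{-Kp(\eps/2)}\le e^{-(c-c_1)\Lambda}\le\eps^2/4$ for large $c$. Now \eqref{eq:oracle2} proves (i).

Suppose that $\err\le\eps$, and let $c_2$ be the constant of Proposition~\ref{prop:lowerK}. That proposition gives $n\ge(2c_2\eps)^{-d}$. If $\kappa\le-c_2\tau$, it also gives $\ln K\ge\tau/(2c_2\eps)$. If $\kappa>-c_2\tau$, then $\ln K\ge\frac14\tau\ln\tau$ for large $\tau$. Since $V\ge\tau\ln\tau$, in both cases $n\ge\Lambda/c_3$ for a constant $c_3$. This proves the first two claims of (ii). Moreover, $\ln K\ge\tau(\ln c)/c_3$, so Proposition~\ref{prop:lowerM} applies for large $c$. It yields $\min\{1,n/M\}\le c_4\eps^2<1$ for a constant $c_4$, and hence $M\ge\Lambda/(c_3c_4\eps^2)$.
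\end{proof}

\begin{thebibliography}{99}

\bibitem{BMM}
{\sc Bartlett, P.~L., Maiorov, V., and Meir, R.}
Almost linear VC-dimension bounds for piecewise polynomial networks.
{\em Neural Comput. 10} (1998), 2159--2173.

\bibitem{BJK}
{\sc Beck, C., Jentzen, A., and Kuckuck, B.}
Full error analysis for the training of deep neural networks.
{\em arXiv:1910.00121} (2019).

\bibitem{Buzaglo}
{\sc Buzaglo, G., Harel, I., Shpigel Nacson, M., Brutzkus, A., Srebro, N., and Soudry, D.}
How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers.
{\em arXiv:2402.06323} (2024).

\bibitem{CJR}
{\sc Cheridito, P., Jentzen, A., and Rossmannek, F.}
Non-convergence of stochastic gradient descent in the training of deep neural networks.
{\em arXiv:2006.07075} (2020).

\bibitem{GKKW}
{\sc Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H.}
{\em A distribution-free theory of nonparametric regression}.
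Springer, New York, 2002.

\bibitem{HR}
{\sc Hanin, B., and Rolnick, D.}
How to start training: The effect of initialization and architecture.
In {\em Advances in Neural Information Processing Systems 31} (2018).

\bibitem{JR}
{\sc Jentzen, A., and Riekert, A.}
Strong overall error analysis for the training of artificial neural networks via random initializations.
{\em arXiv:2012.08443} (2020).

\bibitem{JW}
{\sc Jentzen, A., and Welti, T.}
Overall error analysis for the training of deep neural networks via stochastic gradient descent with random initialisation.
{\em arXiv:2003.01291} (2020).

\bibitem{Jiao}
{\sc Jiao, Y., Wu, P., Yang, J.~Z., and Zhang, P.}
Error analysis of deep learning.
{\em arXiv:2611.23321} (2026).

\bibitem{Kohler}
{\sc Kohler, M., Molinero R\"omer, V., and Krzy\.zak, A.}
Learning of deep neural network regression estimates using gradient descent with pruning.
{\em arXiv:2608.25743} (2026).

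\bibitem{KT}
{\sc Kolmogorov, A.~N., and Tikhomirov, V.~M.}
$\eps$-entropy and $\eps$-capacity of sets in function spaces.
{\em Uspekhi Mat. Nauk 14}, 2 (1959), 3--86.

\bibitem{Lu}
{\sc Lu, L., Shin, Y., Su, Y., and Karniadakis, G.~E.}
Dying ReLU and initialization: Theory and numerical examples.
{\em Commun. Comput. Phys. 28} (2020), 1671--1706.

\bibitem{Nagler}
{\sc Nagler, T.}
Optimal approximation of smooth functions by ReLU neural networks.
{\em arXiv:2610.22693} (2026).

\bibitem{OB}
{\sc Ou, W., and B\"olcskei, H.}
Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression.
{\em arXiv:2410.06378} (2024).

\bibitem{OSB}
{\sc Ou, W., Schenkel, P., and B\"olcskei, H.}
Three quantization regimes for ReLU networks.
{\em arXiv:2405.01952} (2024).

\bibitem{RR}
{\sc Rister, B., and Rubin, D.~L.}
Probabilistic bounds on neuron death in deep rectifier networks.
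{\em arXiv:2007.06192} (2020).

\bibitem{SYZ}
{\sc Shen, Z., Yang, H., and Zhang, S.}
Optimal approximation rate of ReLU networks in terms of width and depth.
{\em arXiv:2103.00502} (2021).

\bibitem{Stone}
{\sc Stone, C.~J.}
Optimal global rates of convergence for nonparametric regression.
{\em Ann. Statist. 10} (1982), 1040--1053.

\bibitem{Yarotsky}
{\sc Yarotsky, D.}
Optimal approximation of continuous functions by very deep ReLU networks.
{\em arXiv:1802.03620} (2018).

\end{thebibliography}
\end{document}
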